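\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}
\title{An exact threshold for the evolution of storage in nondegenerate metabolic networks under serial transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when competition for a shared nutrient selects for cellular storage.
The model is an enzyme-constrained network of any size, with a nondegenerate balanced growth optimum and one storage pathway that branches off the active metabolism.
Strains with arbitrary regulation compete in serial transfer.
Uptake is saturated, and storage is converted to enzymes in long famines without maintenance costs.
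The outcome is governed by a benefit to cost ratio $R$, computed from the shadow prices of balanced growth, and an explicit threshold $R_c\in[1,e)$.
If $R>R_c$, one storing strain drives every storage-free community to extinction, from any positive initial frequency.
If $R<R_c$, the balanced storage-free strain resists all small invasions and storage production tends to zero.
For $R<1$ this holds for invasions of any size.
Nutrient yields do not enter the criterion.
In contrast, we prove that maximizing the biomass integral selects a mode of maximal yield just before depletion, if all enzymes are present and the nutrient runs out before the final time.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many microorganisms divert nutrient into glycogen or poly-$\beta$-hydroxybutyrate while they could still use it for growth.
Such decisions are studied with resource allocation models, for example resource balance analysis \citep{Goelzer2011} and its dynamic counterpart deFBA \citep{Waldherr2015}.
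These models need an objective function as a proxy for fitness.
When they predict storage, it is therefore unclear whether the prediction reflects selection or only the proxy.
\cite{Lindhorst2016}, for instance, regard storage phases under abundant nutrient as artifacts.

\cite{Waldherr2017} analyzed the biomass integral objective for a model with one enzyme and one storage compound.
Their paper ends with an observation and a question.
The observation is that the last growth mode before nutrient depletion appears to be determined by the yields alone.
The question is whether the storage predicted in this way is also optimal in an evolutionary sense.

The value of reserves has been studied from several other directions.
\cite{vanLoosdrecht1997} argued that storage gives a competitive advantage when feast and famine alternate.
Optimal reserve management was analyzed in models with a few compartments by \cite{Parnas1976}, \cite{Nev2017} and \cite{Monti2018}.
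\cite{Kooi2006} treated the evolution of storage in a periodically fed chemostat, for organisms with one structural and one reserve compartment.
For larger networks, optimal periodic solutions have been computed numerically \citep{Rugen2015,Reimers2016}.
The latter study describes a trade-off that is central here: storing late interferes less with growth, but requires more storage enzyme.
We are not aware of a criterion for the outcome of competition that applies to networks of arbitrary size and to arbitrary regulation.

This paper gives such a criterion for serial transfer on one nutrient, without assuming an objective function.
We consider saturated uptake, long famines without maintenance, a nondegenerate balanced growth optimum, and one storage pathway attached to the active metabolism.
The whole network then enters through three numbers, which come from a static linear program.
They are the value $\rho$ of a unit of storage in the famine, the cost $q$ of supplying it, and the cost $\kappa$ of the synthase that makes it.
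Put
\begin{equation}
\label{eq:R}
R=\frac{\rho}{q+\kappa},\qquad \sigma=\frac{\kappa}{q+\kappa}.
\end{equation}
For the dilution factor $D$, let $R_c\in[1,D]$ solve
\begin{equation}
\label{eq:Rc}
D\,(R_c\ln R_c-R_c+1)=\int_{R_c}^{D}\min\Bigl\{1-\frac{R_c}{s},\,\sigma\Bigr\}\,ds .
\end{equation}
Theorem~\ref{thm:main} shows that a storing strain excludes all storage-free competitors if $R>R_c$.
If $R<R_c$, rare storing strains cannot establish themselves in a balanced storage-free culture.
The threshold always lies in $[1,e)$, and both bounds are sharp.
Theorem~\ref{thm:ess} shows that the same threshold decides whether uninvadable stationary communities store.
Finally, Proposition~\ref{prop:yield} proves the observation on yields for general networks with all enzymes present.
Comparing these results shows that the biomass objective can disagree with selection in either direction.

The proofs borrow ideas from economic growth theory: the prices of \cite{vonNeumann1945}, the value loss arguments of \cite{Radner1961} and \cite{McKenzie1963}, and the pricing of irreversible investment by \cite{Arrow1968}.
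That competition for a shared resource can favor rate over yield is well known \citep{Pfeiffer2001}.

\section{Model}
\label{sec:model}

Let $x\in\Real^n_{\ge0}$ be the amounts of macromolecules.
Internal metabolites are in quasi steady state, so the fluxes lie in the cone $\mathcal V=\{v\ge0: S_Xv=0\}$.
A trajectory with measurable fluxes is \emph{admissible} if, almost everywhere,
\begin{equation}
\label{eq:network}
\dot x=Sv,\qquad Hv\le x,\qquad v\in\mathcal V .
\end{equation}
It consumes nutrient at the rate $a\T v$.
The matrices $S$ and $H$ and the vector $a$ are nonnegative.
The entries of $H$ are reciprocal catalytic constants.
We assume that $H$ has no zero column, so that $|v|\le C|x|$.
Here and below, $C$ denotes a constant that may change from line to line.
The biomass is $b\T x$ with $b>0$.
The maximal yield $Y$ is the least constant with
\begin{equation}
\label{eq:yield}
b\T Sv\le Y a\T v\qquad\text{for all }v\in\mathcal V ,
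\end{equation}
and we assume $0<Y<\infty$.

Two macromolecules are distinguished, the storage compound $M$ and its synthase $G$.
Each is made by one reaction of the same name, which makes no other macromolecule, so $\dot x_M=v_M$ and $\dot x_G=v_G$.
The row $M$ of $H$ is zero, and the row $G$ expresses the constraint
\begin{equation}
\label{eq:synthase}
\chi v_M\le x_G ,\qquad \chi\ge0 .
\end{equation}
The case $\chi=0$ means that no dedicated synthase is needed.
All other macromolecules and reactions form the \emph{host}.
The reactions $G$ and $M$ may consume nutrient and metabolites, and they may occupy host enzymes.

Competition takes place in serial transfer \citep{Stewart1973}, with a nutrient dose $N>0$ and a dilution factor $D>1$.
Cycle $k=0,1,\dots$ has three steps.
\begin{enumerate}
\item \emph{Feast.} Every strain follows an admissible trajectory, until the total consumption of all strains first reaches $N$. The duration of this step is $\tau_k$.
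\item \emph{Famine.} Every strain may convert storage to enzymes, which replaces its state $x$ by
\begin{equation}
\label{eq:famine}
x+m(g-e_M),\qquad 0\le m\le x_M,\quad g\in\Gamma .
\end{equation}
Here $e_M$ is a unit vector, and $\Gamma$ is a nonempty compact convex set of vectors $g\ge0$ with $g_M=0$.
\item \emph{Transfer.} All states are divided by $D$.
\end{enumerate}
Thus uptake is saturated as long as nutrient is left, and there is no maintenance cost, as in \cite{Waldherr2017}.
The famine is long enough for enzyme capacities not to limit the conversion.

A \emph{strain} is any rule for choosing the fluxes and conversions.
The rule may use any information, including the future of the culture.
A strain is \emph{storage-free} if it has $x_G=x_M=0$ throughout.
A sum of strains again satisfies \eqref{eq:network} and \eqref{eq:famine}.
We therefore describe all competitors of a given strain by their total state $z$, and write $z_k$ for its value at the start of cycle $k$.

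\section{Background in balanced growth}
\label{sec:background}

Balanced growth of the host at a rate $\mu>0$ is described by a nonzero flux $\bar v\in\mathcal V$ with $\bar v_G=\bar v_M=0$ and a composition $\bar x$ such that
\begin{equation}
\label{eq:balanced}
H\bar v=\bar x,\qquad S\bar v=\mu\bar x .
\end{equation}
Reactions with $\bar v_j>0$ are called \emph{active}, and the enzymes with $\bar x_i>0$ form the \emph{core} $I$.
By \eqref{eq:yield}, the uptake rate $\bar a=a\T\bar v$ is positive.
The first assumption says that $\mu$ is the maximal growth rate of the host, with a strictly complementary dual solution.

\begin{assumption}[Shadow prices]
\label{ass:prices}
There are a solution of \eqref{eq:balanced} and vectors $p$, $p_X$ with the following properties.
We have $p_G=p_M=0$, $p_i>0$ for all host enzymes, and $p\T\bar x=1$.
The reduced costs
\begin{equation}
\label{eq:reduced}
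c\T=p\T(\mu H-S)+p_X\T S_X
\end{equation}
vanish on the active reactions and are positive on all other host reactions.
\end{assumption}

Every admissible trajectory then satisfies
\begin{equation}
\label{eq:loss}
\frac{d}{dt}\,p\T x=\mu p\T x-\mu p\T(x-Hv)-c\T v .
\end{equation}

Let $\mathcal W$ be the space of signed fluxes $w$ that are supported on the active reactions and satisfy $S_Xw=0$.
By \eqref{eq:balanced} and nonnegativity, $S$ and $H$ map $\mathcal W$ into $\Real^I$.
The second assumption excludes alternative optima, and also undamped oscillations of the composition at the maximal growth rate.

\begin{assumption}[Nondegeneracy]
\label{ass:nondeg}
The space $\mathcal W$ has dimension $|I|$.
The determinant $\Delta(s)$ of $S-sH:\mathcal W\to\Real^I$ has a simple root at $\mu$ and no other complex root with real part $\mu$.
\end{assumption}

In particular, the kernel of $S-\mu H$ on $\mathcal W$ is spanned by $\bar v$.
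By \eqref{eq:reduced}, its range is the hyperplane of $\Real^I$ orthogonal to $p$.

The three numbers in \eqref{eq:R} are defined by
\begin{equation}
\label{eq:three}
q=c_M,\quad \kappa=\mu\chi c_G,\quad \rho=\max_{g\in\Gamma}\,(p\T g+c_Gg_G).
\end{equation}
The third assumption says that the storage pathway branches off the active metabolism and feeds back into the core.

\begin{assumption}[Storage pathway]
\label{ass:pathway}
For $j\in\{G,M\}$, reaction $j$ occupies no host enzyme outside the core, and there is a signed flux $w^j$ with $S_Xw^j=0$ and $w^j_j=1$ that is otherwise supported on active reactions.
The maximum in \eqref{eq:three} is attained at a vector $\bar g$ supported on the core.
Finally, $q\ge0$, and $c_G$, $\rho$ and $q+\kappa$ are positive.
\end{assumption}

The first two assumptions are easy to verify for a common class of models.

\begin{proposition}[Equal protein composition]
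\label{prop:equal}
Let enzymes be measured by mass.
Suppose that every enzyme, including $G$, is made by exactly one reaction, which yields one unit of it and no other macromolecule.
Suppose that these reactions have identical columns in $S_X$ and in $H$, and merge those of the host into one reaction $P$.
If the linear program over host fluxes
\begin{equation}
\label{eq:lp}
1/\mu=\min\{\mathbf 1\T Hv:\ v\ge0,\ S_Xv=0,\ v_P=1\}
\end{equation}
has a unique solution, then Assumptions~\ref{ass:prices} and~\ref{ass:nondeg} hold, with $p_i=1$ on the core and $c_G=1$.
\end{proposition}

\begin{pf}
Let $v^\ast$ be the solution.
Put $\bar v=\mu v^\ast$ and $\bar x=H\bar v$, and split the protein flux $\mu$ as $\mu\bar x$.
This gives \eqref{eq:balanced}.
A solvable linear program has a strictly complementary pair of optimal solutions \citep{Goldman1956}.
With $p_i=1$ for all host enzymes, this gives reduced costs that vanish on the active reactions and on host protein synthesis, and are positive on the other host reactions.
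Lowering $p_i$ slightly outside the core gives Assumption~\ref{ass:prices}.
Since $p_G=0$, we have $c_G=1$.

As $v^\ast$ is a vertex, the merged steady state fluxes on its support are multiples of $v^\ast$.
Hence $S:\mathcal W\to\Real^I$ is bijective, and $Hw=\bar x\,\mathbf 1\T Sw/\mu$ on $\mathcal W$.
So $\Delta(s)$ is a nonzero multiple of $1-s/\mu$.
\qed
\end{pf}

The quantities in \eqref{eq:R} have a direct meaning in this class.
Let $\Gamma$ consist of all enzyme vectors of mass at most $\rho$, and choose $w^M$ without protein synthesis.
Then $\ell=\mathbf 1\T Hw^M$ is the enzyme mass needed per unit of storage flux, and $q+\kappa=\mu\ell$.
Thus $R=\rho/(\mu\ell)$, and $\sigma=\chi/\ell$ is the share of the synthase in that mass.

\section{Results}
\label{sec:results}

Assumptions~\ref{ass:prices}--\ref{ass:pathway} are in force throughout, except in Proposition~\ref{prop:yield}.
We write
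\begin{equation}
\tau=\frac{\ln D}{\mu},\qquad \lambda^\ast=\frac{\mu N}{\bar a(D-1)} .
\end{equation}
The \emph{balanced strain} starts cycle $k$ in a state $\lambda_k\bar x$ and uses the flux $\lambda_ke^{\mu t}\bar v$.
On its own, it has the equilibrium $\lambda_k=\lambda^\ast$, $\tau_k=\tau$.

\subsection{The threshold}

For a feast of length $T$ and a margin $\beta\ge0$, define
\begin{equation}
\label{eq:f}
\begin{aligned}
r(t)&=\rho e^{-\mu(T-t)},\\
f(t)&=(r(t)-q+\beta)^+-\kappa,\\
A^\pm&=\int_0^Te^{-\mu t}f^\pm(t)\,dt,
\end{aligned}
\end{equation}
where $f^\pm=\max\{\pm f,0\}$.
Unless stated otherwise, $T=\tau$ and $\beta=0$.
Then $r(t)$ is the discounted value of storage made at time $t$, and $f(t)$ is the net return on a unit of storage capacity.
A strain would prefer to have synthase only late in the feast, where $f>0$.
However, a fraction $1/D$ of the synthase is inherited by the next cycle.
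This suggests comparing $DA^+$ with $A^-$.

\begin{lemma}[Threshold]
\label{lem:threshold}
Equation \eqref{eq:Rc} has exactly one root $R_c\in[1,D]$, and $R_c<e$.
If $\sigma=0$ then $R_c=1$, and if $\sigma=1$ then $R_c=eD^{-1/(D-1)}$.
Moreover, $DA^+>A^-$ if $R>R_c$, and $DA^+<A^-$ if $1\le R<R_c$.
\end{lemma}

\begin{pf}
On $[1,D]$, the left side of \eqref{eq:Rc} increases strictly from zero.
The right side is nonincreasing and vanishes at $D$.
This gives a unique root.
The right side is less than $D$, so $R_c\ln R_c<R_c$.
The two special values follow by integration.

With $s=De^{-\mu t}$ we have $f=(q+\kappa)\max\{R/s-1,-\sigma\}$.
For $1\le R\le D$, the numbers $DA^+$ and $A^-$ are therefore the two sides of \eqref{eq:Rc}, evaluated at $R$ and multiplied by $(q+\kappa)/(\mu D)$.
For $R>D$ we have $A^-=0<A^+$.
\qed
\end{pf}

The case $\sigma=1$ occurs when storage is made directly from the nutrient by the synthase alone.
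Letting $D\to\infty$ shows that the bound $e$ is sharp.
Table~\ref{tab:threshold} lists some values.

\begin{table}
\centering
\caption{The threshold $R_c$, rounded}
\label{tab:threshold}
\begin{tabular}{lccc}
\toprule
 & $D=2$ & $D=10$ & $D=100$\\ \midrule
$\sigma=0$ & 1 & 1 & 1\\
$\sigma=0.1$ & 1.27 & 1.44 & 1.48\\
$\sigma=0.5$ & 1.36 & 1.97 & 2.14\\
$\sigma=1$ & 1.36 & 2.10 & 2.59\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Construction of a storing strain}

A storage schedule disturbs every enzyme that supplies it, and the host must absorb this disturbance within its capacity constraints.
The next lemma shows that, for schedules of small amplitude, the host can do so at a cost arbitrarily close to the static shadow cost.

\begin{lemma}[Realization of a schedule]
\label{lem:realize}
Let $u_G,u_M\ge0$ be piecewise continuous on $[0,\tau]$, and let $\xi_G^0\ge0$ satisfy $\chi u_M(t)\le\xi_G^0+\int_0^tu_G$.
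Let $d$ be a real number with
\begin{equation}
\label{eq:npv}
d<\int_0^\tau e^{-\mu t}\bigl((r-q)u_M-c_Gu_G\bigr)\,dt .
\end{equation}
Then there are functions $\xi$, $\omega$ on $[0,\infty)$ with $|\xi|+|\omega|\le Ce^{\mu t}$ such that
\begin{equation}
\label{eq:program}
x=e^{\mu t}\bar x+\eps\xi,\qquad v=e^{\mu t}\bar v+\eps\omega
\end{equation}
is admissible for all small $\eps>0$.
On $[0,\tau]$ we have $\omega_G=u_G$ and $\omega_M=u_M$.
The vector $\xi(0)$ is supported on $I\cup\{G\}$, with $\xi_G(0)=\xi_G^0$.
In the core rows,
\begin{equation}
\label{eq:boundary}
\xi(\tau)+\xi_M(\tau)\bar g=D\,(\xi(0)+d\bar x).
\end{equation}
\end{lemma}

\begin{pf}
Put $w=u_Gw^G+u_Mw^M$ and $m=\int_0^\tau u_M$.
We first work in the core rows.
Since $D\ne1$, there is a solution $\xi^1$ of $\dot\xi^1=Sw$ with
\begin{equation*}
\xi^1(\tau)+m\bar g=D\,(\xi^1(0)+d\bar x).
\end{equation*}
Let $F=e^{-\mu t}(Hw-\xi^1)$ be the discounted capacity deficit.
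Integration by parts and $p\T(\mu H-S)w=c\T w$ give
\begin{equation*}
\mu\int_0^\tau p\T F\,dt=d-\frac{\rho m}{D}+\int_0^\tau e^{-\mu t}(c_Gu_G+qu_M)\,dt .
\end{equation*}
This is negative by \eqref{eq:npv}, because $e^{-\mu t}r(t)=\rho/D$.

A piecewise continuous function has $\tau$-periodic trigonometric polynomial majorants whose integrals are arbitrarily close to its own.
We choose such a majorant of $F$ and add a nonnegative multiple of $\bar x$.
This gives a finite sum
\begin{equation*}
Q(t)=\sum_lQ_le^{2\pi ilt/\tau}\ge F(t),\qquad p\T Q_0=0 .
\end{equation*}
Put $s_l=\mu+2\pi il/\tau$.
By Assumption~\ref{ass:nondeg}, the equations
\begin{equation*}
(S-s_lH)\eta_l=s_lQ_l
\end{equation*}
have solutions in the complexification of $\mathcal W$.
For $l=0$ this uses $p\T Q_0=0$.
We take $\eta_{-l}$ conjugate to $\eta_l$, and define on $[0,\tau]$
\begin{equation*}
\omega=w+\sum_le^{s_lt}\eta_l,\qquad \xi=\xi^1+\sum_le^{s_lt}\frac{S\eta_l}{s_l}.
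\end{equation*}
Then $\dot\xi=S\omega$ and $\xi-H\omega=e^{\mu t}(Q-F)\ge0$.
Since $e^{s_l\tau}=D$, the boundary condition on $\xi^1$ carries over to $\xi$.

In the remaining rows, put $\xi_G=\xi_G^0+\int_0^tu_G$ and $\xi_M=\int_0^tu_M$, and let all other entries be zero.
The constraints in these rows hold by Assumption~\ref{ass:pathway} and the hypothesis on $\xi_G^0$.

For $t>\tau$, let $\omega=-Be^{\mu t}\bar v$, where $B\ge0$ satisfies $\xi(\tau)\ge-BD\bar x$.
Then $\xi(t)=\xi(\tau)-B(e^{\mu t}-D)\bar x\ge H\omega(t)$.
Finally, $\omega$ is negative only on active reactions, so $v\ge0$ for small $\eps$.
\qed
\end{pf}

Competitors can make the feast end at the wrong moment for a fixed schedule.
We therefore need a strain that loses little when this happens.

\begin{lemma}[Storing strain]
\label{lem:strain}
Let $R>R_c$.
There are $h,\delta,C_0,\eps_0>0$ with the following property.
Call feast $k$ \emph{regular} if $|\tau_k-\tau|\le h$.
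For every $\eps\in(0,\eps_0]$ there is a strain which, from any inoculum containing all core enzymes, uses in feast $k$ a flux
\begin{equation}
\label{eq:strainflux}
\lambda_ke^{\mu t}\bigl(\bar v+O(\eps)\bigr),
\end{equation}
with a uniform error term.
Here $\lambda_0>0$ and
\begin{equation}
\label{eq:scale}
D\lambda_{k+1}=\phi_ke^{\mu\tau_k}\lambda_k ,
\end{equation}
where $\phi_k=1+\delta\eps$ if $k\ge1$ and feasts $k-1$ and $k$ are regular, and $\phi_k=1-C_0\eps>0$ otherwise.
The flux depends only on the inoculum, the time since the last transfer, and the lengths of earlier feasts.
\end{lemma}

\begin{pf}
Let $u$ be continuous, piecewise linear and nondecreasing, with $u(0)=1$ and $u(\tau)>D$.
Take $\xi_G^0=\chi$ and $u_G=\chi\dot u$.
Let $u_M=u$ where $r>q$, and $u_M=0$ elsewhere.
After integration by parts, the right side of \eqref{eq:npv} equals
\begin{equation}
\label{eq:profit}
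\int_0^\tau e^{-\mu t}fu\,dt-\frac{\kappa}{\mu}\Bigl(\frac{u(\tau)}{D}-1\Bigr).
\end{equation}
As $f$ is nondecreasing, $u$ can approximate the step function that is $1$ where $f\le0$ and $D$ where $f>0$, with $u(\tau)$ close to $D$.
Then \eqref{eq:profit} approaches $DA^+-A^-$, which is positive by Lemma~\ref{lem:threshold}.
So Lemma~\ref{lem:realize} applies with $d=3\delta$ for some $\delta>0$.
We call the resulting trajectory \eqref{eq:program} program $\mathsf A$.

Program $\mathsf B$ only rebuilds the synthase.
It is obtained from Lemma~\ref{lem:realize} with $\xi_G^0=0$, $u_M=0$, $u_G=2D\chi/\tau$, and a sufficiently negative $d$.

Suppose that a program $\mathsf P$ is stopped at time $t$ and its storage is converted to $\bar g$.
The resulting state is $e^{\mu t}(\bar x+\eps\hat\xi^{\mathsf P}(t))$, where
\begin{equation*}
\hat\xi^{\mathsf P}(t)=e^{-\mu t}\bigl(\xi^{\mathsf P}(t)+\xi^{\mathsf P}_M(t)(\bar g-e_M)\bigr)
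\end{equation*}
is bounded and continuous.
By the values at $t=\tau$, there are $h\in(0,\tau)$ and $\alpha>1$ such that, for $|t-\tau|\le h$,
\begin{equation}
\label{eq:margins}
\begin{aligned}
\hat\xi^{\mathsf A}(t)&\ge\xi^{\mathsf A}(0)+2\delta\bar x&&\text{in the core rows},\\
\hat\xi^{\mathsf P}_G(t)&\ge\alpha\chi&&\text{for }\mathsf P=\mathsf A,\mathsf B .
\end{aligned}
\end{equation}

The strain runs $\mathsf A$ after a regular feast and $\mathsf B$ otherwise, starting with $\mathsf B$.
In cycle $k$ the program is multiplied by $\lambda_k$, and surplus enzyme stays idle.
This is possible in cycle $0$ for a small $\lambda_0>0$.
By induction, it remains possible if successive programs $\mathsf P$, $\mathsf P'$ satisfy
\begin{equation*}
\bar x+\eps\hat\xi^{\mathsf P}(\tau_k)\ge\phi_k\bigl(\bar x+\eps\xi^{\mathsf P'}(0)\bigr).
\end{equation*}
Consider the core rows, for small $\eps$.
If $\phi_k=1-C_0\eps$, the inequality holds by boundedness, once $C_0$ is large.
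If $\phi_k=1+\delta\eps$, then $\mathsf P=\mathsf P'=\mathsf A$, and it follows from \eqref{eq:margins}.
In row $G$, the right side vanishes unless $\mathsf P'=\mathsf A$.
In that case feast $k$ is regular, and \eqref{eq:margins} applies again.
In all other rows the right side is zero.
\qed
\end{pf}

We decrease $\eps_0$ so that $1+\delta\eps_0<D$, and so that the uptake rate of \eqref{eq:strainflux} is within a factor two of $\lambda_ke^{\mu t}\bar a$.

\subsection{Feast lengths}

Consider a culture of the storing strain and storage-free competitors.
Let $t_k=\tau_0+\dots+\tau_{k-1}$, and put
\begin{equation}
U_k=D^ke^{-\mu t_k}p\T z_k .
\end{equation}
By \eqref{eq:loss}, the sequence $U_k$ is nonincreasing.
The next lemma says that, after a transient, the competitors pay a fixed price for every irregular feast.
It is essential that this price does not depend on $\eps$.

\begin{lemma}[Cost of an irregular feast]
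\label{lem:regular}
There are an integer $K\ge1$ and $\theta\in(0,\eps_0]$ with the following property.
In every such culture with $\eps\le\theta$, and for all sufficiently large $k$, feast $k$ is regular if $U_{k+K}\ge e^{-\theta}U_{k-K}$.
\end{lemma}

\begin{pf}
No strain consumes more than $N$ in a feast.
So all feasts are finite, and \eqref{eq:scale} and \eqref{eq:yield} give
\begin{equation*}
\begin{aligned}
D\lambda_{k+1}&\le(1+\delta\eps_0)(\lambda_k+2\mu N/\bar a),\\
Db\T z_{k+1}&\le b\T z_k+YN .
\end{aligned}
\end{equation*}
Hence $W_k=\lambda_k+p\T z_k$ satisfies $W_k\le C_1$ for large $k$.
Host fluxes obey $|v|\le Cp\T z$, so \eqref{eq:loss} also gives
\begin{equation}
\label{eq:uptake}
N\le C_2W_k(e^{\mu\tau_k}-1).
\end{equation}
The constants $C_1$, $C_2$ depend neither on the culture nor on $\eps$.

Suppose that the lemma is false.
Then there is a sequence of cultures, with $K\to\infty$ and $\eps\le\theta\to0$, each of which violates the claim for infinitely many $k$.
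In each culture, choose such a $k$ with $W_j\le C_1$ for all $j\ge k-K$.
Renumber the cycles so that $k=0$ and $t_0=0$.
Uniformly for $-K\le j<K$, we have
\begin{equation}
\label{eq:almost}
DW_{j+1}=(1+o(1))\,e^{\mu\tau_j}W_j .
\end{equation}
By \eqref{eq:uptake} and \eqref{eq:almost}, the $W_j$ with $|j|<K$ are bounded away from zero.
The $\tau_j$ are then bounded above by \eqref{eq:almost}, and away from zero by \eqref{eq:uptake}.
Along a subsequence, $W_j$, $\lambda_j$ and $\tau_j$ converge for every integer $j$.

Multiply the competitors' trajectory in feast $j$ by $D^j$, and concatenate the feasts.
This gives an admissible host trajectory $(\hat z,\hat v)$, on intervals that exhaust $\Real$.
On these intervals, $e^{-\mu t}p\T\hat z(t)$ is within a factor $e^\theta$ of $p\T z_0\le C_1$.
In particular, $|\hat v|\le Ce^{\mu t}$.
Along a further subsequence, $\hat z$ converges locally uniformly and $\hat v$ converges weak-$\ast$ on bounded intervals.
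The limit is admissible on $\Real$, and $e^{-\mu t}p\T\hat z$ is constant for it.

By \eqref{eq:loss} and Assumption~\ref{ass:prices}, the limit has $H\hat v=\hat z$ and $\hat v\in\mathcal W$ almost everywhere.
So $(S-H\frac{d}{dt})\hat v=0$ in the sense of distributions.
Applying the adjugate matrix gives $\Delta(\frac{d}{dt})\hat v=0$.
Thus $\hat v$ is an exponential polynomial whose exponents are roots of $\Delta$.
The bound $|\hat v|\le Ce^{\mu t}$ on all of $\Real$ allows only exponents with real part $\mu$.
By Assumption~\ref{ass:nondeg}, $\hat v$ is a multiple of $e^{\mu t}\bar v$.

In the limit, the whole culture therefore grows in a balanced way.
The nutrient balance and \eqref{eq:almost} become
\begin{equation*}
DW_{j+1}=e^{\mu\tau_j}W_j=W_j+\mu N/\bar a .
\end{equation*}
The only solution that is bounded for all integers $j$ is $W_j=\lambda^\ast$.
Hence the limit of $\tau_0$ is $\tau$.
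This is a contradiction, since feast $0$ was irregular in every culture.
\qed
\end{pf}

\subsection{Price dynamics}

Below the threshold, we construct prices for the synthase and the storage compound under which storing is always a loss.

\begin{lemma}[Loss from storage]
\label{lem:dual}
Let $R<R_c$.
There are a vector $\tilde p>0$ and numbers $\beta,h'>0$ with the following property.
If $|\tau_k-\tau|\le h'$, then any strain that produces the amount $m_k$ of storage in feast $k$ satisfies
\begin{equation}
\label{eq:dual}
D\,\tilde p\T z_{k+1}\le e^{\mu\tau_k}\,\tilde p\T z_k-\beta m_k .
\end{equation}
If $R<1$, this holds for all values of $\tau_k$.
\end{lemma}

\begin{pf}
We take $\tilde p=p+\gamma_0e_G+\rho e_M$ with $0<\gamma_0\le c_G$.
By \eqref{eq:three}, the famine does not increase $\tilde p\T z$.
During the feast, \eqref{eq:loss} gives
\begin{equation}
\label{eq:loss2}
\frac{d}{dt}\,p\T z\le\mu p\T z-c_Gv_G-qv_M .
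\end{equation}

If $R<1$, let $\gamma_0=c_G$ and $\beta=q+\kappa-\rho$.
By \eqref{eq:synthase}, we have $\kappa v_M\le\mu c_Gz_G$.
So $\frac{d}{dt}\tilde p\T z\le\mu\tilde p\T z-\beta v_M$, and \eqref{eq:dual} follows.

Now let $1\le R<R_c$.
By Lemma~\ref{lem:threshold}, we have $\kappa>0$, hence $\chi>0$, and $DA^+<A^-$.
Also $A^-<\kappa/\mu$, since $f^-\le\kappa$.
A number $\psi_0$ slightly larger than $A^-$ therefore satisfies
\begin{equation*}
A^-<\psi_0<\kappa/\mu,\qquad e^{\mu T}(\psi_0-A^-+A^+)<\psi_0
\end{equation*}
for $T=\tau$ and $\beta=0$.
By continuity, these inequalities persist for some $\beta>0$ and all $T$ with $|T-\tau|\le h'$.
We use \eqref{eq:f} with this $\beta$ and $T=\tau_k$, and put
\begin{equation*}
\gamma(t)=c_G-\frac{e^{\mu t}}{\chi}\Bigl(\psi_0+\int_0^te^{-\mu s}f(s)\,ds\Bigr).
\end{equation*}
Then $\gamma\le c_G$ and $\gamma(T)\ge\gamma(0)>0$.
The number $\gamma_0=\gamma(0)$ does not depend on $T$.
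Moreover,
\begin{equation*}
\dot\gamma=\mu\gamma-(r-q+\beta)^+/\chi,\qquad \dot r=\mu r .
\end{equation*}
By \eqref{eq:loss2} and \eqref{eq:synthase}, the value $V=p\T z+\gamma z_G+rz_M$ satisfies
\begin{equation*}
\begin{aligned}
\dot V&\le\mu V+(r-q)v_M-(r-q+\beta)^+v_M\\
&\le\mu V-\beta v_M .
\end{aligned}
\end{equation*}
Since $V(0)\le\tilde p\T z(0)$ and $V(T)\ge\tilde p\T z(T)$, we obtain \eqref{eq:dual}.
\qed
\end{pf}

\subsection{Outcome of competition}

We can now prove the main result.
In parts (b) and (c), $m_k$ is the total storage produced by the competitors in feast $k$.

\begin{theorem}[Evolution of storage]
\label{thm:main}
Consider the serial transfer model of Section~\ref{sec:model} under Assumptions~\ref{ass:prices}--\ref{ass:pathway}.
\begin{enumerate}
\item[(a)] Let $R>R_c$, and take the storing strain of Lemma~\ref{lem:strain} with a sufficiently small $\eps$.
For every inoculum containing all core enzymes, and all storage-free competitors of any initial size, $z_k$ tends to zero exponentially.
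The biomass of the storing strain stays bounded away from zero.
The choice of $\eps$ depends neither on the inoculum nor on the competitors.
\item[(b)] Let $R<R_c$, and let the balanced strain face arbitrary competitors.
If $|\lambda_0-\lambda^\ast|+|z_0|$ is sufficiently small, then
\begin{equation*}
\sup_k|z_k|\le C|z_0|,\qquad \sum_{k=0}^\infty m_k\le C|z_0| .
\end{equation*}
The smallness bound and $C$ do not depend on the competitors.
\item[(c)] Let $R<1$, and let the balanced strain face arbitrary competitors.
For all $\lambda_0>0$ and all $z_0$, we have $|z_k|/\lambda_k\le C|z_0|/\lambda_0$ and $\sum_km_k<\infty$.
\end{enumerate}
In cases (b) and (c), every strain that stores at least a fixed positive fraction of its biomass in each cycle dies out.
\end{theorem}

\begin{pf}
(a) Take $K$ and $\theta$ from Lemma~\ref{lem:regular}.
Choose $\eps\le\theta$ so small that
\begin{equation*}
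d_\eps=\ln\frac{1+\delta\eps}{1-C_0\eps}\le\frac{\theta}{4K}.
\end{equation*}
Suppose that $z_0\ne0$, so that all $U_k$ are positive.
Let $n_k$ be the number of irregular feasts before cycle $k$.
With finitely many exceptions, an irregular feast $j$ has $\ln(U_{j-K}/U_{j+K})>\theta$.
Each step of the nonincreasing sequence $\ln U_j$ lies in at most $2K$ of these windows.
Summing over $j\le k-K$ gives
\begin{equation*}
n_k\le C+\frac{2K}{\theta}\ln\frac{U_0}{U_k},
\end{equation*}
where $C$ may depend on the culture, but not on $k$.
At most $2n_k+1$ of the factors $\phi_0,\dots,\phi_{k-1}$ differ from $1+\delta\eps$.
By \eqref{eq:scale}, the quantity $L_k=D^ke^{-\mu t_k}\lambda_k$ satisfies
\begin{equation*}
\begin{aligned}
\ln(L_k/L_0)&\ge k\ln(1+\delta\eps)-(2n_k+1)d_\eps\\
&\ge k\ln(1+\delta\eps)-\ln(U_0/U_k)-C .
\end{aligned}
\end{equation*}
Consequently,
\begin{equation*}
\frac{p\T z_k}{\lambda_k}=\frac{U_k}{L_k}\le C(1+\delta\eps)^{-k},
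\end{equation*}
which is trivially true for $z_0=0$ as well.
As $\lambda_k$ is bounded and $p$ is positive on the host, $z_k\to0$ exponentially.
For large $k$ we have $W_k\le2\lambda_k$.
Then \eqref{eq:uptake} and \eqref{eq:scale} give $\lambda_{k+1}\ge(1-C_0\eps)N/(2C_2D)$, so the storing strain persists.

(b) and (c).
The balanced strain satisfies $D\lambda_{k+1}=e^{\mu\tau_k}\lambda_k$.
Whenever \eqref{eq:dual} holds, we therefore have
\begin{equation}
\label{eq:lyapunov}
\frac{\tilde p\T z_{k+1}}{\lambda_{k+1}}\le\frac{\tilde p\T z_k}{\lambda_k}-\frac{\beta m_k}{D\lambda_{k+1}} .
\end{equation}
If the competitors consume the amount $N_k\ge0$ in feast $k$, the nutrient balance reads
\begin{equation}
\label{eq:balance}
D(\lambda_{k+1}-\lambda^\ast)=\lambda_k-\lambda^\ast-\mu N_k/\bar a .
\end{equation}
In particular, $\lambda_k$ is bounded above.
For $R<1$, inequality \eqref{eq:lyapunov} holds for all $k$, and summing it proves (c).

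For (b), choose $\nu\in(0,\lambda^\ast/2)$ such that $|\tau_k-\tau|\le h'$ whenever $\lambda_k$ and $\lambda_{k+1}$ are within $\nu$ of $\lambda^\ast$.
We show by induction that
\begin{equation*}
|\lambda_k-\lambda^\ast|\le\nu,\qquad \tilde p\T z_k/\lambda_k\le\tilde p\T z_0/\lambda_0 .
\end{equation*}
If this holds for $k$, then $|z_k|\le C|z_0|$.
Also $\tau_k\le C$, because the balanced strain alone would exhaust the nutrient in bounded time.
Gronwall's inequality gives $N_k\le C|z_0|$.
For small $|z_0|$, equation \eqref{eq:balance} yields $|\lambda_{k+1}-\lambda^\ast|\le\nu$.
So \eqref{eq:lyapunov} applies and completes the induction.
Summing \eqref{eq:lyapunov} proves (b).
The last assertion follows from $m_k\to0$.
\qed
\end{pf}

\subsection{Uninvadable communities}

The strain in Theorem~\ref{thm:main}(a) may itself be replaced by better storers.
We now describe the stationary states that no rare mutant can invade.

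A community is \emph{stationary}, with feast length $T$, if its total trajectory is the same in every cycle.
A rare mutant does not affect $T$.
We call the community \emph{uninvadable} if every strain exposed to feasts of length $T$ satisfies $\limsup_k|x_k|^{1/k}\le1$.
Let $\mathcal C_T$ be the convex cone of all pairs $(x,x')$ such that $x'$ can be reached from $x$ by a feast of length $T$ and a famine, with no limit on the nutrient.
Define
\begin{equation}
\label{eq:mintime}
\tau^\ast=\min\{T:\ \exists\,(x,x')\in\mathcal C_T,\ x\ne0,\ x'\ge Dx\}.
\end{equation}
This minimum time problem does not involve the vector $a$.
Its role in the next theorem is an instance of the pessimization principle of \cite{Mylius1995}.
Selection for the shortest depletion time has also been derived for a model of growth rate and lag time \citep{Learning2025}.

\begin{theorem}[Uninvadable communities]
\label{thm:ess}
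Under Assumptions~\ref{ass:prices}--\ref{ass:pathway}, an uninvadable stationary community exists.
A stationary community is uninvadable if and only if its feast length is $\tau^\ast$.
If $R>R_c$, then $\tau^\ast<\tau$ and every such community produces storage.
If $R<R_c$, then $\tau^\ast=\tau$ and none does.
\end{theorem}

\begin{pf}
Balanced growth shows that $T=\tau$ is feasible in \eqref{eq:mintime}.
For $|x|=1$ and $T\le\tau$, states and fluxes are uniformly bounded.
By weak-$\ast$ compactness of the fluxes, the corresponding triples $(T,x,x')$ form a compact set, and the minimum is attained.
It is positive, since for $T=0$ the inequality $x'\ge Dx$ forces first $x_M=0$ and then $x=0$.

Take a minimizer, and replace $x$ by $(x'-x)/(D-1)\ge x$, keeping the fluxes and the conversion.
Now $x'=Dx$.
The uptake cannot vanish on a final interval, because \eqref{eq:yield} would give $Sv=0$ there, against minimality.
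Scaling the total uptake to $N$ gives a stationary community with feast length $\tau^\ast$.

Every stationary community has $T\ge\tau^\ast$.
Suppose that $\alpha=T/\tau^\ast>1$.
Let a mutant start from the above $x$ and use the flux $v(t/\alpha)$.
Its state $x+\alpha(x(t/\alpha)-x)$ dominates $x(t/\alpha)$, so the trajectory is admissible.
Converting $\alpha$ times as much storage leads to $(1+\alpha(D-1))x$.
This factor exceeds $D$, so the mutant invades.

Conversely, let $T=\tau^\ast$, and suppose that a mutant has $\limsup|x_k|^{1/k}>\alpha$ for some $\alpha>1$.
The pairs
\begin{equation*}
(y_l,y_l')=\sum_{k<l}\alpha^{-k}(x_k,Dx_{k+1})
\end{equation*}
lie in $\mathcal C_T$, with $y_l'\ge\alpha D(y_l-x_0)$ and $|y_l|\to\infty$.
After normalization, a subsequence converges to a pair $(y,y')\in\mathcal C_T$ with $|y|=1$ and $y'\ge\alpha Dy$.
Shorten the feast slightly, and reduce the converted amount if necessary.
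Then $y'$ changes only slightly and stays nonnegative, so still $y'\ge Dy$.
This contradicts the minimality of $\tau^\ast$.

If $R>R_c$, the strain of Lemma~\ref{lem:strain} invades the balanced community, so $\tau^\ast<\tau$.
A stationary community that produces no storage has $x_M=0$, and it needs $p\T x>0$ to consume any nutrient.
By \eqref{eq:loss}, it has $D\le e^{\mu T}$, so $T\ge\tau>\tau^\ast$.

If $R<R_c$, inequality \eqref{eq:dual} shows that the balanced community is uninvadable, so $\tau^\ast=\tau$.
With $\tau_k=\tau$ and $z_{k+1}=z_k$, the same inequality gives $m_k=0$.
\qed
\end{pf}

\subsection{Comparison with the biomass objective}

We finally return to a single strain in a single batch.
For a given initial state and horizon $T$, the deFBA problem is
\begin{equation}
\label{eq:defba}
\max\int_0^Tb\T x\,dt\quad\text{s.t. \eqref{eq:network} and }\int_0^Ta\T v\,dt\le N .
\end{equation}
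The following result needs neither a distinguished storage pathway nor Assumptions~\ref{ass:prices}--\ref{ass:pathway}.

\begin{proposition}[Maximal yield before depletion]
\label{prop:yield}
Let $x_i(0)>0$ for every nonzero row $i$ of $H$.
Suppose that an optimal solution of \eqref{eq:defba} first exhausts the nutrient at a time $t_s<T$.
Then there is $h>0$ such that $b\T Sv=Ya\T v$ almost everywhere on $(t_s-h,t_s)$.
\end{proposition}

\begin{pf}
The waste $\Lambda(v)=Ya\T v-b\T Sv$ is nonnegative on $\mathcal V$.
Decompose the optimal flux measurably along the extreme rays of $\mathcal V$ as $v=v'+v''$, where $v'$ collects the rays without waste.
Then $|v''|\le C\Lambda(v)$.
Put
\begin{equation*}
L=\int_{t_s-h}^{t_s}\Lambda(v)\,dt\le Ch .
\end{equation*}
All constants in this proof are independent of $h$.

On $(t_s-h,t_s)$, replace $v$ by $(1-BL)v'$, where $B$ is a large constant and $h$ is small enough that $BL<1$.
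The new state is at least
\begin{equation*}
(1-BL)\,x(t)+BL\,x(0)-\int_{t_s-h}^tSv''\,ds .
\end{equation*}
The last term is at most $CL$.
So in the nonzero rows of $H$, the new state is at least $(1-BL)x(t)$, and the new trajectory is admissible.
It differs from the old one by at most $CL$, and it leaves at most $CL$ of the nutrient unused.

There is a fixed flux $v^Y\in\mathcal V$ with $\Lambda(v^Y)=0$, $a\T v^Y>0$ and $Hv^Y\le x(0)$.
It consumes the remaining nutrient within a further time $CL\le Ch$.
From then on, the new biomass exceeds the old one by exactly $L$.
The objective therefore increases by at least $L(T-t_s-Ch)$.
For small $h$, optimality forces $L=0$.
\qed
\end{pf}

The model of \cite{Waldherr2017} has a single enzyme $E$ with $v_E/k_E+v_M/k_M\le x_E$.
The yields of its two growth modes are $1/a_E$ and $1/a_M$.
It fits our setting with $\chi=0$ and a synthase that is never needed.
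If one unit of storage gives $\rho$ units of enzyme in the famine, then $\mu=k_E$, $q=k_E/k_M$ and $R_c=1$.
The condition $R>R_c$ becomes
\begin{equation}
\rho\,k_M>k_E .
\end{equation}
For a conversion that preserves mass, this is $b_Mk_M>b_Ek_E$.
That is the criterion found by Waldherr and Lindhorst for \emph{short} horizons, although here the nutrient is exhausted in every cycle.

Two examples with $b_M=b_E$ and $\rho=1/2$ show that the two notions of optimality can disagree either way.
For $a_M<a_E$ and $k_M=1.5\,k_E$, the biomass objective prescribes storage just before depletion.
But $R=0.75$, and selection removes storage.
For $a_M>a_E$ and $k_M=3k_E$, the biomass objective rules out storage just before depletion.
But $R=1.5$, and a storing strain excludes every storage-free competitor.

\section{Conclusions}

Under the assumptions of this paper, and away from the threshold itself, the question whether storage evolves reduces to a static calculation.
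The shadow prices of balanced growth give $R$ and $\sigma$, and one scalar equation gives the threshold.
No dynamic optimization is needed, whatever the size of the network.
Storage is selected against for $R<1$ and selected for when $R\ge e$, at every dilution factor.
In between, the outcome depends on the share of the synthase in the cost and on the dilution factor, but not on the nutrient dose.

The advantage of storage in this model comes from capturing nutrient before the competitors do, and postponing protein synthesis to the famine.
Saved nutrient is shared by the whole culture, so a high yield gives a rare mutant no benefit.
A strain optimized on its own keeps what it saves.
This is why the biomass objective ends in a mode of maximal yield, and why storage predicted in that way is no evidence of an evolutionary advantage in a mixed culture.
For stationary serial transfer, the appropriate objective is the minimum time problem \eqref{eq:mintime}.

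We have not treated the case $R=R_c$, or large invasions when $1\le R<R_c$.
Degenerate optima, biomass composition constraints, maintenance costs, concentration dependent uptake and several limiting nutrients are also outside the analysis.

\begin{thebibliography}{20}

\bibitem[{Arrow(1968)}]{Arrow1968}
Arrow, K.J. (1968).
\newblock Optimal capital policy with irreversible investment.
\newblock In J.N. Wolfe (ed.), \emph{Value, Capital and Growth}, 1--19. Edinburgh University Press.

\bibitem[{arXiv:2508.00527(2025)}]{Learning2025}
arXiv:2508.00527 (2025).
\newblock Evolutionary learning of microbial populations in partially predictable environments.
\newblock Preprint.

\bibitem[{Goelzer et~al.(2011)Goelzer, Fromion, and Scorletti}]{Goelzer2011}
Goelzer, A., Fromion, V., and Scorletti, G. (2011).
\newblock Cell design in bacteria as a convex optimization problem.
\newblock \emph{Automatica}, 47, 1210--1218.

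\bibitem[{Goldman and Tucker(1956)}]{Goldman1956}
Goldman, A.J. and Tucker, A.W. (1956).
\newblock Theory of linear programming.
\newblock In \emph{Linear Inequalities and Related Systems}, 53--97. Princeton University Press.

\bibitem[{Kooi and Troost(2006)}]{Kooi2006}
Kooi, B.W. and Troost, T.A. (2006).
\newblock Advantage of storage in a fluctuating environment.
\newblock \emph{Theoretical Population Biology}, 70, 527--541.

\bibitem[{Lindhorst et~al.(2016)Lindhorst, Lucia, Findeisen, and Waldherr}]{Lindhorst2016}
Lindhorst, H., Lucia, S., Findeisen, R., and Waldherr, S. (2016).
\newblock Modeling metabolic networks including gene expression and uncertainties.
\newblock arXiv:1609.08961.

\bibitem[{McKenzie(1963)}]{McKenzie1963}
McKenzie, L.W. (1963).
\newblock Turnpike theorems for a generalized Leontief model.
\newblock \emph{Econometrica}, 31, 165--180.

\bibitem[{Monti et~al.(2018)Monti, Lubensky, and ten Wolde}]{Monti2018}
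Monti, M., Lubensky, D.K., and ten Wolde, P.R. (2018).
\newblock Theory of circadian metabolism.
\newblock arXiv:1805.04538.

\bibitem[{Mylius and Diekmann(1995)}]{Mylius1995}
Mylius, S.D. and Diekmann, O. (1995).
\newblock On evolutionarily stable life histories, optimization and the need to be specific about density dependence.
\newblock \emph{Oikos}, 74, 218--224.

\bibitem[{Nev et~al.(2017)Nev, Nev, and van~den Berg}]{Nev2017}
Nev, O.A., Nev, O.A., and van~den Berg, H.A. (2017).
\newblock Optimal management of nutrient reserves in microorganisms under time-varying environmental conditions.
\newblock \emph{Journal of Theoretical Biology}, 429, 124--141.

\bibitem[{Parnas and Cohen(1976)}]{Parnas1976}
Parnas, H. and Cohen, D. (1976).
\newblock The optimal strategy for the metabolism of reserve materials in micro-organisms.
\newblock \emph{Journal of Theoretical Biology}, 56, 19--55.

\bibitem[{Pfeiffer et~al.(2001)Pfeiffer, Schuster, and Bonhoeffer}]{Pfeiffer2001}
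Pfeiffer, T., Schuster, S., and Bonhoeffer, S. (2001).
\newblock Cooperation and competition in the evolution of ATP-producing pathways.
\newblock \emph{Science}, 292, 504--507.

\bibitem[{Radner(1961)}]{Radner1961}
Radner, R. (1961).
\newblock Paths of economic growth that are optimal with regard only to final states: a turnpike theorem.
\newblock \emph{Review of Economic Studies}, 28, 98--104.

\bibitem[{Reimers et~al.(2016)Reimers, Knoop, Bockmayr, and Steuer}]{Reimers2016}
Reimers, A.M., Knoop, H., Bockmayr, A., and Steuer, R. (2016).
\newblock Evaluating the stoichiometric and energetic constraints of cyanobacterial diurnal growth.
\newblock arXiv:1610.06859.

\bibitem[{R\"ugen et~al.(2015)R\"ugen, Bockmayr, and Steuer}]{Rugen2015}
R\"ugen, M., Bockmayr, A., and Steuer, R. (2015).
\newblock Elucidating temporal resource allocation and diurnal dynamics in phototrophic metabolism using conditional FBA.
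\newblock \emph{Scientific Reports}, 5, 15247.

\bibitem[{Stewart and Levin(1973)}]{Stewart1973}
Stewart, F.M. and Levin, B.R. (1973).
\newblock Partitioning of resources and the outcome of interspecific competition: a model and some general considerations.
\newblock \emph{The American Naturalist}, 107, 171--198.

\bibitem[{van Loosdrecht et~al.(1997)van Loosdrecht, Pot, and Heijnen}]{vanLoosdrecht1997}
van Loosdrecht, M.C.M., Pot, M.A., and Heijnen, J.J. (1997).
\newblock Importance of bacterial storage polymers in bioprocesses.
\newblock \emph{Water Science and Technology}, 35(1), 41--47.

\bibitem[{von Neumann(1945)}]{vonNeumann1945}
von Neumann, J. (1945).
\newblock A model of general economic equilibrium.
\newblock \emph{Review of Economic Studies}, 13, 1--9.

\bibitem[{Waldherr and Lindhorst(2017)}]{Waldherr2017}
Waldherr, S. and Lindhorst, H. (2017).
\newblock Optimality in cellular storage via the Pontryagin Maximum Principle.
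\newblock arXiv:1704.02189.

\bibitem[{Waldherr et~al.(2015)Waldherr, Oyarz\'un, and Bockmayr}]{Waldherr2015}
Waldherr, S., Oyarz\'un, D.A., and Bockmayr, A. (2015).
\newblock Dynamic optimization of metabolic networks coupled with gene expression.
\newblock \emph{Journal of Theoretical Biology}, 365, 469--485.

\end{thebibliography}
\end{document}
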